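# OPTIMAL CONTINUITY THEOREMS FOR M-CONVEX AND RADIAL UPPER CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a normed space and $M\subset X^*$. A function $f$ is $M$-convex if $f-a$ is quasiconvex for every $a\in M$. We consider functions bounded above on some nonempty open set, on the interior of their domain. If $M$ is unbounded and not contained in a half-line, every such $M$-convex function is locally Hölder. If $M$ does not lie within bounded distance of a half-line, every such function is locally Lipschitz. Both conditions are necessary, the first already for continuity, when $X$ has an equivalent 2-uniformly convex norm, in particular in finite-dimensional and Hilbert spaces. We also strengthen Apetrii's continuity theorem: the radial upper convex functions bounded above on some nonempty open set are all locally Lipschitz on the interior of their domain if and only if $X$ is barrelled.

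**MSC 2020.** 26B25, 52A41, 26A16, 46A08.

**Keywords.** $M$-convexity, quasiconvex function, linear perturbation, Hölder continuity, Lipschitz continuity, barrelled space.

## 1. INTRODUCTION

Crouzeix [7] observed that a function is convex exactly when all its linear perturbations are quasiconvex. Apetrii [1] studied the functions for which this is required only of the perturbations from a given set $M$, and extended to them the continuity theorem of convex analysis. Here we ask how large $M$ must be for such a theorem to hold, and how much regularity it gives.

Throughout, $X\neq\{0\}$ is a real normed space, $X^*$ is its dual, $B(x,r)$ is an open ball, and $s_+=\max\{s,0\}$. For $f:X\to\mathbb R\cup\{+\infty\}$ we write
$$\operatorname{Dom}f=\{x\mid f(x)<+\infty\},\qquad D=\operatorname{int}\operatorname{Dom}f .$$
We call $f$ *locally Hölder* on $D$ if it is Hölder near each point of $D$; the exponent may depend on the point.

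A function is *quasiconvex* if its sublevel sets are convex. For $\emptyset\ne M\subset X^*$, the function $f$ is *$M$-convex* if $f-a$ is quasiconvex for all $a\in M$. In that case $\lambda(f-c)$ is $\lambda(M-c)$-convex for all $\lambda>0$ and $c\in X^*$. We use this freely to translate and dilate $M$.

Following [1], $f$ is *radial upper convex* if for each $z\in X$ there is $\varepsilon_z>0$ such that $t\mapsto f(z+tv)-\alpha t$ is quasiconvex whenever $\|v\|=1$ and $|\alpha|>\varepsilon_z$. The set $M$ has *property $(P^*)$* if $\sup_{a\in M}a(v)=+\infty$ for all $v\neq0$. Our starting point is the following result.

**Theorem 1** ([1, Theorems 20 and 23]).

(i) *If $M$ has property $(P^*)$, every $M$-convex function is radially continuous on the relative interior of its domain.*

(ii) *A radial upper convex function which is bounded above near one point of $D$ is continuous on $D$.*

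Particular sets $M$ have been studied elsewhere. Balls centred at the origin give the $s$-quasiconvex, or robustly quasiconvex, functions of Phu and An [10]; see also Barron, Goebel and Jensen [3] and Bui, Khanh and Tran [6]. Khanh and Lassonde [9] proved that if $M$ is a whole line through the origin, then an $M$-convex function on an open convex set is convex. For general quasiconvex functions, continuity on a residual set is treated by Rabier [11].

The answer to our question involves the following sets.

**Definition 2.** A *half-line* in $X^*$ is a set $c+\mathbb R_+u$ with $u\ne0$. A *half-tube with axis $u\neq 0$* is a set $\{a\in X^*\mid \operatorname{dist}(a,\mathbb R_+u)\le\rho\}$ with $\rho\geq 0$.

Every bounded set and every half-line lies in a half-tube. Choose $e\in X$ with $u(e)=1$. Since $X=\ker u\oplus\mathbb Re$, the set $M$ lies in a half-tube with axis $u$ if and only if, for some $\rho>0$,
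$$c(e)\ge-\rho\quad\text{and}\quad |c(y)|\le\rho\|y\|\qquad(c\in M,\ y\in\ker u).\tag{1}$$
Such a set is unbounded if and only if $\sup_{c\in M}c(e)=+\infty$. By (1), a set with property $(P^*)$ lies in no half-tube.

For $M$-convex functions bounded above on some nonempty open set, we obtain three regimes on $D$.

* If $M$ lies in no half-tube, they are locally Lipschitz (Theorem 7).
* If $M$ lies in a half-tube, but is unbounded and lies in no half-line, they are locally Hölder (Theorem 9). The exponent depends on the function. Our formula for it is sharp in the plane, and in 2-convex spaces no exponent works for the whole class.
* If $M$ lies in a half-line, or if $M$ is bounded and $X$ is 2-convex, they can be discontinuous.

The 2-convex spaces are defined in (7) below. They include the finite-dimensional spaces, the Hilbert spaces, and $L^p$ for $1<p\le2$. For them the classification is complete (Theorem 14). The first two regularity assertions hold in every normed space, but we do not claim their converses in that generality.

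For example, in $\mathbb R^2$ the set $\{(n^2,n)\mid n\in\mathbb N\}$ forces local Lipschitz continuity. The set $\{(n,0)\mid n\in\mathbb N\}\cup\{(0,1)\}$ forces local Hölder continuity, but not local Lipschitz continuity. Neither set has property $(P^*)$ or contains a line.

Theorem 1(i) is sharpened in Corollary 8. In Section 4 we weaken the hypothesis of Theorem 1(ii) and strengthen its conclusion. Continuity becomes a pointwise Lipschitz estimate in every normed space, and local Lipschitz continuity in barrelled spaces. The weaker hypothesis uses the following notion.

**Definition 3.** A point $z$ is a *centre* of $f$ if for every $\kappa>0$ there is $C\geq\kappa$ with the following property: for each unit vector $v$, the function $t\mapsto f(z+tv)-\alpha t$ is quasiconvex on $\mathbb R$ for at least one $\alpha\in[\kappa,C]$.

Every point is a centre of a radial upper convex function: take $\alpha=C=\kappa+\varepsilon_z$.

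## 2. SOME LOCAL ESTIMATES

The first lemma is the usual argument for convex functions, which also underlies [1, Theorem 22].

**Lemma 4.** *Let $f$ be bounded above on a nonempty open set. Suppose that $f$ is $M$-convex for some $M\ne\emptyset$, or that every point of $D$ is a centre of $f$. Then $f$ is bounded above near each point of $D$.*

*Proof.* Let $f\le K$ on $B(x_1,\delta)$, and let $x_0\in D$. Choose $z\in D$ and $\lambda\in(0,1)$ with $x_0=(1-\lambda)z+\lambda x_1$. Under either hypothesis there is $C$ such that, for every unit vector $v$, the function $t\mapsto f(z+tv)-\alpha t$ is quasiconvex for some $|\alpha|\le C$. Hence, for $y\in B(x_1,\delta)$,
$$f\le\max\{f(z),K\}+C\|y-z\|\quad\text{on }[z,y].$$
These segments cover $B(x_0,\lambda\delta)$. □

We now fix notation for the proofs of Theorems 7, 9 and 15. Let $f\le K$ on $B(x_0,2r)$, choose a real number $m<f(x_0)$, and put
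$$B=B(x_0,r),\qquad g=\max\{f,m\}\ \text{ on }B,\qquad \kappa=\frac{K-m}{r}>0.\tag{2}$$
If $g$ is continuous at $x_0$, then $f=g$ near $x_0$, because $g(x_0)>m$. It therefore suffices to estimate $g$, and no lower bound for $f$ is needed.

For $v\in X$, let $N(v)$ be the least $C\in[0,+\infty]$ such that
$$g(x+\tau v)\le g(x)+C\tau\qquad\text{whenever }\tau>0\text{ and }x,\,x+\tau v\in B .$$
One-sided estimates of this kind are familiar from Rockafellar's directionally Lipschitzian functions [12]; see also [4].

**Lemma 5.** (i) *$N$ is positively homogeneous and subadditive, and $g(y)\le g(x)+N(y-x)$ for $x,y\in B$. In particular, $g$ is Lipschitz if $N$ is bounded near $0$.*

(ii) *Let $\tau>0$, $x,\,x+\tau v\in B$ and $\alpha\ge\kappa\|v\|$. If $t\mapsto f(x+tv)-\alpha t$ is quasiconvex, then $g(x+\tau v)\le g(x)+\alpha\tau$.*

(iii) *If $f$ is $M$-convex, $a\in M$ and $a(v)\ge\kappa\|v\|$, then $N(v)\le a(v)$.*

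*Proof.* (i) Only subadditivity needs proof. A segment $[x,x+\tau(v+w)]\subset B$ has positive distance from $X\setminus B$. For large $n$, we can therefore join its endpoints inside $B$ by $2n$ steps, alternately equal to $\tau v/n$ and $\tau w/n$. Adding the estimates for these steps gives $N(v+w)\le N(v)+N(w)$.

(ii) We may assume $v\ne0$. By subdividing the segment, we may also assume $\tau\le T:=r/\|v\|$. Since $x+Tv\in B(x_0,2r)$,
$$f(x+Tv)-\alpha T\le K-\kappa r=m\le g(x).$$
Also $f(x)\le g(x)$, so quasiconvexity gives $f(x+\tau v)\le g(x)+\alpha\tau$. The right side is at least $m$, so the same bound holds for $g(x+\tau v)$.

(iii) Apply (ii) with $\alpha=a(v)$. □

The next lemma is the source of the Hölder estimate. It uses two perturbations alternately, in an iteration resembling the oscillation decay arguments of elliptic regularity theory.

**Lemma 6.** *Let $F:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ be such that $F(s,\xi)+\xi$ and $F(s,\xi)-\xi$ are quasiconvex. Let $\ell,T>0$ and $L\ge0$, and suppose $F(\ell,0)\le T$.*

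(i) *If $F(0,\xi)\le L|\xi|$ for $|\xi|\le T/(1+L)$, then*
$$F(\theta\ell,0)\le T\,\theta^{1/(1+L)}\qquad(0\le\theta\le1).$$

(ii) *Let $L<1$ and $\eta=T/(1-L)$. If $F(0,0)\le0$, and $F$ is finite and $L$-Lipschitz in $\xi$ on $[0,\ell]\times[-\eta,\eta]$, then $F(\theta\ell,0)\le(1+L)\eta\theta$ for $0\le\theta\le1$.*

*Proof.* (i) Put $\gamma=1/(1+L)$, fix $\lambda\in(0,\frac12)$, and let
$$q=1-2\lambda\gamma,\qquad p=\frac{(1-\lambda)q}{q+\lambda}.$$
Both numbers lie in $(0,1)$. We claim that, for $0<t\le T$,
$$F(s,0)\le t\ \Longrightarrow\ F(ps,0)\le qt.\tag{3}$$

Indeed, $F+\xi\le t$ at $(s,0)$ and at $(0,\gamma t)$. The same bound therefore holds at $P=((1-\lambda)s,\lambda\gamma t)$. At this point it reads $F-\xi\le t-2\lambda\gamma t=qt$. We also have $F-\xi\le qt$ at $Q=(0,-\gamma qt)$. The segment $[P,Q]$ meets the axis $\xi=0$ at $(ps,0)$, which proves (3).

By induction, $F(p^n\ell,0)\le q^nT$ for $n\geq0$. Given $\theta\in(0,1]$, choose $n$ with $p^{n+1}<\theta\le p^n$. Since $F(\cdot,0)$ is quasiconvex and $F(0,0)\le0$,
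$$F(\theta\ell,0)\le q^nT\le q^{-1}\theta^{\beta}T,\qquad \beta=\frac{\log q}{\log p}.$$
As $\lambda\to0$, we have $\log q=-2\lambda\gamma+O(\lambda^2)$ and $\log p=-2\lambda+O(\lambda^2)$. Thus $q\to1$ and $\beta\to\gamma$, and (i) follows.

(ii) We have $F+\xi\le0$ at $(0,0)$ and at $(\ell,-\eta)$, because $T+L\eta-\eta=0$. Hence $F(\theta\ell,-\theta\eta)\le\theta\eta$. The Lipschitz condition in $\xi$ completes the proof. □

## 3. REGULARITY OF M-CONVEX FUNCTIONS

We begin with the Lipschitz regime.

**Theorem 7.** *Suppose that $M$ lies in no half-tube. Then every $M$-convex function which is bounded above on a nonempty open set is locally Lipschitz on $D$.*

*Proof.* Fix $x_0\in D$. By Lemma 4 we may use the notation (2). The set
$$G=\bigcup_{a\in M}\{v\in X\mid a(v)>\kappa\|v\|\}$$
is open and stable under multiplication by positive numbers. It is nonempty, since $M$ is unbounded. By Lemma 5(iii), $N$ is bounded near each point of $G$.

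Suppose that $0\notin\operatorname{conv}G$. The separation theorem gives $u\in X^*$ with $u>0$ on $G$. Consequently $a(v)\le\kappa\|v\|$ whenever $a\in M$ and $u(v)\le0$. Choose $e$ with $u(e)=1$. Taking $v=-e$ and $v\in\ker u$, we obtain (1), contrary to the hypothesis.

Hence $0=v_1+\dots+v_n$ for some $v_i\in G$. By subadditivity,
$$N(h)\le N(v_1+h)+N(v_2)+\dots+N(v_n),$$
and the right side is bounded for small $h$. So $g$ is Lipschitz on $B$, and $f$ is Lipschitz near $x_0$. □

**Corollary 8.** *Let $M$ have property $(P^*)$, let $f$ be $M$-convex, and let $E$ be a finite-dimensional affine subspace of $X$. Then $f$ is locally Lipschitz on the relative interior of $E\cap\operatorname{Dom}f$.*

*Proof.* We may assume that $E$ is the affine hull of the convex set $E\cap\operatorname{Dom}f$ and, after a translation, that it is a nonzero linear subspace. For $a\in M$, the quasiconvex function $f-a$ is bounded above on every simplex with vertices in $\operatorname{Dom}f$. Thus $f|_E$ is bounded above on a nonempty open subset of $E$. The restrictions to $E$ of the elements of $M$ have property $(P^*)$, so Theorem 7 applies. □

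Now let $M$ lie in a half-tube with axis $u$, but in no half-line. The elements of $M$ cannot all agree on $\ker u$. Otherwise $M$ would lie in a line parallel to $u$ and hence, by (1), in a half-line. We can therefore choose
$$a,b\in M\quad\text{and}\quad w\in\ker u\quad\text{with}\quad(a-b)(w)=2.\tag{4}$$

**Theorem 9.** *Let $M$ be an unbounded set which lies in a half-tube with axis $u$ but in no half-line, and let $a,b,w$ satisfy (4). Let $f$ be $M$-convex and bounded above on a nonempty open set. Put $h=f-\frac12(a+b)$, and let $x_0\in D$. Then there is $L\ge0$ such that*
$$|h(x+\xi w)-h(x)|\le L|\xi|\tag{5}$$
*whenever $x$ and $x+\xi w$ belong to a suitable neighbourhood of $x_0$.*

*For every such $L$, the function $f$ is Hölder near $x_0$ with exponent $1/(1+L)$. If $L<1$, it is Lipschitz near $x_0$.*

*Proof.* After translating $M$, we may assume that $b=-a$ and $h=f$. Then $a(w)=1$. Choose $e$ with $u(e)=1$. Adding a multiple of $w$ to $e$, we arrange that $a(e)=0$. For every $x\in X$ and $k\in\mathbb R$, the function $F(s,\xi)=f(x-se+\xi w)-k$ then has $F\pm\xi$ quasiconvex.

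Take $\rho$ as in (1), use the notation (2), and put $A=\kappa+\rho$.

*Step 1. Directions with $u>0$.* Since $\sup_{c\in M}c(e)=+\infty$, Lemma 5(iii) gives $N(e)<+\infty$. We claim that
$$N(y+\sigma e)\le A\|y\|+\sigma N(e)\qquad(y\in\ker u,\ \sigma>0).\tag{6}$$
We may assume $y\ne0$. For $c\in M$ with $c(e)>0$, put
$$\delta=\frac{A\|y\|-c(y)}{c(e)}.$$
By (1), $0<\delta\le(A+\rho)\|y\|/c(e)$. Choosing $c$ with $c(e)$ large, we obtain $\delta<\sigma$ and
$$c(y+\delta e)=A\|y\|\ge\kappa\|y+\delta e\|.$$
Lemma 5 gives $N(y+\sigma e)\le A\|y\|+(\sigma-\delta)N(e)$, which proves (6). In particular, there is $C_1$ such that $N(v)\le C_1\|v\|$ whenever $u(v)>0$.

*Step 2. Reduction to the direction $-e$.* Suppose that, for some $\gamma\in(0,1]$ and $C_2\geq0$,
$$g(x-\tau e)\le g(x)+C_2\tau^\gamma\tag{$*$}$$
for all $x$ in a neighbourhood of $x_0$ and all $\tau$ in an interval $(0,\tau_0)$. We show that $g$ is then $\gamma$-Hölder near $x_0$.

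For distinct $x,z$ close to $x_0$, take $\tau=2\|u\|\,\|z-x\|$. Then $u(z-x+\tau e)>0$, so Step 1 gives
$$g(z)\le g(x-\tau e)+C_1\|z-x+\tau e\|\le g(x)+C_2\tau^\gamma+C_1\|z-x+\tau e\|.$$
The last two terms are bounded by a constant times $\|z-x\|^\gamma$. Interchanging $x$ and $z$ proves the assertion.

*Step 3. A first Hölder estimate.* Choose $\ell>0$ with $\ell(\|e\|+\|w\|)<r/2$. Put $T=K-m$ and $L_0=\max\{A\|w\|,T/\ell\}$. For $x\in B(x_0,r/2)$ and $0<\sigma<\ell$, define
$$F(s,\xi)=f(x+(\sigma-s)e+\xi w)-g(x)-\sigma N(e).$$
Then $F(\ell,0)\le T$. By (6), $F(0,\xi)\le L_0|\xi|$ for $|\xi|\le\ell$, and we have $T/(1+L_0)\le\ell$. Thus Lemma 6(i) applies.

Fix $0<\tau<\ell$, take $\theta=(\sigma+\tau)/\ell$, and let $\sigma\to0$. We obtain
$$f(x-\tau e)\le g(x)+T(\tau/\ell)^{1/(1+L_0)}.$$
Since $g(x)\ge m$, this gives $(*)$. Hence $g$ is Hölder, and $f=g$, on a ball $U$ centred at $x_0$.

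If $x,x+y\in U$ and $y\in\ker u$, then (6) gives $f(x+y+\sigma e)\le f(x)+A\|y\|+\sigma N(e)$ for small $\sigma>0$. Letting $\sigma\to0$ and using symmetry, we get $|f(x+y)-f(x)|\le A\|y\|$. So (5) holds with $L=A\|w\|$.

*Step 4. The exponent.* Let (5) hold on a ball $U'\subset U$ centred at $x_0$. Put $\eta=T'/(1+L)$ if $L\ge1$, and $\eta=T'/(1-L)$ if $L<1$. Here $T'>0$ is so small that $x_0\pm\eta w\in U'$.

By continuity, there are $\ell'>0$ and a neighbourhood $V$ of $x_0$ such that, for all $x\in V$,
$$f(x-\ell'e)-f(x)\le T',\qquad x-se+\xi w\in U'\quad(0\le s\le\ell',\ |\xi|\le\eta).$$
Apply Lemma 6 to $F(s,\xi)=f(x-se+\xi w)-f(x)$, with $\ell'$ and $T'$. For $L\ge1$, part (i) gives $(*)$ with $\gamma=1/(1+L)$. For $L<1$, part (ii) gives $(*)$ with $\gamma=1$. Step 2 completes the proof. □

We turn to the necessity of the conditions on $M$.

**Example 10.** Let $M\subset c+\mathbb R_+u$. Define $f(x)=c(x)+1$ if $u(x)<0$, and $f(x)=c(x)$ otherwise. For $\lambda\ge0$, the function $f-c-\lambda u$ is a nonincreasing function of $u(x)$, so it is quasiconvex. Thus $f$ is $M$-convex, bounded on bounded sets, and discontinuous. □

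We call $X$ *2-convex* if it has an equivalent norm $|\cdot|$ such that
$$|x+y|^2+|x-y|^2\ge2|x|^2+2\|y\|^2\qquad(x,y\in X).\tag{7}$$
This is 2-uniform convexity up to renorming. Finite-dimensional spaces and Hilbert spaces are 2-convex by the parallelogram law. For $L^p$ with $1<p\le2$, inequality (7) holds with $|x|=(p-1)^{-1/2}\|x\|$; see [2].

Since a continuous midpoint convex function is convex, (7) has the following consequence. If $y(\tau)\in X$ and $t(\tau)\in\mathbb R$ are affine in $\tau$, then
$$|t'|\le\|y'\|\ \Longrightarrow\ |y(\tau)|^2-t(\tau)^2\text{ is convex.}\tag{8}$$

**Example 11.** Let $X$ be 2-convex and $M$ bounded. After a dilation, $\|c\|\le1$ for $c\in M$. Put
$$f(x)=\begin{cases}0,&|x|\le1,\\ 1+\sqrt{|x|^2-1},&|x|>1.\end{cases}$$
For $c\in M$ and $\alpha\in\mathbb R$, write $t=\alpha+c(x)$. Then $f(x)\le t$ if and only if
$$t\ge0\quad\text{and}\quad |x|^2-(t-1)^2+\big((1-t)_+\big)^2\le1 .$$
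By (8), these are convex conditions on $x$. So $f$ is $M$-convex, bounded on bounded sets, and discontinuous. Jumps across a sphere are used in [8] to construct discontinuous strongly quasiconvex functions. □

**Example 12.** Let $X$ be 2-convex, let $M$ lie in a half-tube with axis $u$, and let $L\ge1$. We construct a real-valued $M$-convex function which is bounded on bounded sets and is not Hölder at $0$ with any exponent greater than $1/(1+L)$.

Choose $e$ with $u(e)=1$. By (1), after translating and dilating $M$ we may assume that
$$c(e)\ge0,\qquad |c(y)|\le\|y\|\qquad(c\in M,\ y\in\ker u).$$
Write points as $x=y-se$ with $y\in\ker u$. For $R,t\ge0$, put
$$\psi(R,t)=(t+R)^L(t-LR).$$
This function is nonincreasing in $R$, because $\partial_R\psi=-L(L+1)R(t+R)^{L-1}$. As a function of $t$, it is negative for $t<LR$ and increases strictly from $0$ to $+\infty$ on $[LR,+\infty)$.

Let $f_L(x)$ be the unique $t\ge L|y|$ with $\psi(|y|,t)=s_+$. Then
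$$f_L(x)\le t\iff t\ge0\ \text{ and }\ s_+\le\psi(|y|,t).\tag{9}$$
Moreover,
$$0\le f_L(x)\le L|y|+s_+^{1/(1+L)},\qquad f_L(-se)=s^{1/(1+L)}\quad(s\ge0).$$
It remains to prove $M$-convexity.

Fix $c\in M$ and $\alpha\in\mathbb R$. Let $x(\tau)=y(\tau)-s(\tau)e$, $0\le\tau\le1$, be an affinely parametrized segment with endpoints in $\{f_L-c\le\alpha\}$. Put $t(\tau)=\alpha+c(x(\tau))$. This affine function is nonnegative on $[0,1]$. By (9), we must show that $s_+\le\psi(|y|,t)$ on $[0,1]$.

*Case 1: $|t'|\le\|y'\|$.* Let $P$ be the affine function which agrees with $|y|^2-t^2$ at $0$ and $1$. For $\varepsilon>0$, put $R=(t^2+P+\varepsilon)^{1/2}$. By (8), $R>|y|$ on $[0,1]$. Also $R'^2+RR''=t'^2$.

Put $q=t+R$ and $\varphi=\psi(R,t)=q^{L+1}-(L+1)q^LR$. Differentiation gives
$$\varphi'=(L+1)\big(q^Lt'-Lq^{L-1}q'R\big),$$
$$\varphi''=L(L+1)q^{L-1}\Big(t'^2-R'^2-RR''-(L-1)\frac{Rq'^2}{q}\Big)\le0 .$$
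Therefore
$$\psi(|y(\tau)|,t(\tau))\ge\varphi(\tau)\ge(1-\tau)\varphi(0)+\tau\varphi(1).$$
As $\varepsilon\to0$, the right side tends to a number at least $(1-\tau)s(0)_++\tau s(1)_+\ge s(\tau)_+$.

*Case 2: $|t'|>\|y'\|$.* Reversing the segment if necessary, assume $t'>\|y'\|$. Since $t'=c(y')-s'c(e)$, we have $s'<0$.

Let $R$ now be the affine function which agrees with $|y|$ at $0$ and $1$. Then $R\ge|y|$ and $t\ge LR$ on $[0,1]$. It suffices to show that $s_+\le\psi(R,t)$. This is clear if $s(0)\le0$, so assume $s(0)>0$. Then $t(0)>0$.

If $R'\le0$, then $\psi(R,t)$ is nondecreasing in $\tau$ and $s_+$ is nonincreasing. The inequality follows from its validity at $\tau=0$.

If $R'>0$, the functions $s_+$ and $(t+R)^{-L}$ are nonnegative, nonincreasing and convex. Their product is therefore convex. It is at most the affine function $t-LR$ at both endpoints, hence on all of $[0,1]$. □

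**Remark 13.** The exponent in Theorem 9 is exact for every $L\ge1$. Take the Euclidean plane with orthonormal basis $e,w$ and dual basis $u,a$. Let $b=-a$ and
$$M=\{c\mid c(e)\ge0,\ |c(w)|\le1\}.$$
The function $\psi$ is nonincreasing in $R$, and $\psi(R+d,t+Ld)\ge\psi(R,t)$ for $t\ge LR$ and $d\ge0$. Hence $f_L$ satisfies (5) with constant $L$, while $f_L(-se)=s^{1/(1+L)}$. In particular, the best exponent guaranteed by (5) drops from $1$ to $\frac12$ at $L=1$. □

We can now state the classification.

**Theorem 14.** *Let $X$ be 2-convex and $\emptyset\ne M\subset X^*$. Let $\mathcal F$ be the class of $M$-convex functions bounded above on some nonempty open set. All regularity properties below refer to the interior of the domain.*

(i) *The following are equivalent:*

* *every $f\in\mathcal F$ is continuous;*
* *every $f\in\mathcal F$ is locally Hölder;*
* *$M$ is unbounded and lies in no half-line.*

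(ii) *The following are equivalent:*

* *every $f\in\mathcal F$ is locally Lipschitz;*
* *there is $\gamma\in(0,1]$ such that every $f\in\mathcal F$ is locally $\gamma$-Hölder;*
* *$M$ lies in no half-tube.*

*If $\dim X<\infty$, the same statements hold for the class of all $M$-convex functions.*

*Proof.* Part (i) follows from Theorems 7 and 9 and Examples 10 and 11. Part (ii) follows from Theorem 7 and from Example 12 with $1/(1+L)<\gamma$.

If $\dim X<\infty$ and $D\ne\emptyset$, then $\operatorname{Dom}f$ contains a simplex with nonempty interior. An $M$-convex function is bounded above on this simplex, so it belongs to $\mathcal F$. □

## 4. REGULARITY OF RADIAL UPPER CONVEX FUNCTIONS

Recall that $X$ is *barrelled* if every closed, convex, symmetric, absorbing set is a neighbourhood of $0$. For a normed space, this holds if and only if every pointwise bounded subset of $X^*$ is norm bounded [5]. Every Banach space is barrelled.

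The next theorem contains Theorem 1(ii).

**Theorem 15.** *Let $f$ be bounded above on a nonempty open set, and let every point of $D$ be a centre of $f$.*

(i) *For each $x_0\in D$ there is $C$ such that $|f(x)-f(x_0)|\le C\|x-x_0\|$ for all $x$ near $x_0$.*

(ii) *If $X$ is barrelled, then $f$ is locally Lipschitz on $D$.*

*Proof.* Fix $x_0\in D$ and use Lemma 4 and the notation (2). For $z\in B$, let $C_z$ be the constant which Definition 3 associates with $z$ and $\kappa$. Apply Lemma 5(ii) to both unit direction vectors of a line through $z$. It shows that
$$g\text{ is }C_z\text{-Lipschitz on the intersection of }B\text{ with each line through }z.\tag{10}$$
Taking $z=x_0$, we get $|g(x)-g(x_0)|\le C_{x_0}\|x-x_0\|$ on $B$. Hence $f=g$ near $x_0$, which proves (i). In particular, $f$ is continuous on $D$, and so $g$ is continuous on $B$.

For (ii), translate so that $x_0=0$. Let $v\in B$, $\tau>0$ and $x,\,x+\tau v\in B$. The point
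$$x'=\frac{x+\tau v}{1+\tau}$$
lies on both segments $[x,v]$ and $[0,x+\tau v]$. Moreover,
$$\|x'-x\|\le2r\tau,\qquad\|x+\tau v-x'\|\le r\tau .$$
Applying (10) with the centres $v$ and $0$, we obtain $N(v)\le r(2C_v+C_0)$. By homogeneity, $N$ is finite on $X$.

The set
$$W=\{v\mid N(v)\le1,\ N(-v)\le1\}$$
is therefore convex, symmetric and absorbing. It is also closed. Indeed, suppose that $v_n\to v$, $N(v_n)\le1$, $\tau>0$ and $x,\,x+\tau v\in B$. Then $x+\tau v_n\in B$ for large $n$, and continuity gives $g(x+\tau v)\le g(x)+\tau$.

Since $X$ is barrelled, $W$ is a neighbourhood of $0$. By Lemma 5(i), $g$ is Lipschitz on $B$. □

The assumption on $X$ in (ii) cannot be weakened.

**Example 16.** Suppose that $X$ is not barrelled. Then $\dim X=\infty$, and there is a pointwise bounded sequence $(p_k)$ in $X^*$ with $\|p_k\|\to\infty$. Put $\delta_k=2^{-k}$ for $k\geq1$, and choose $z_k\in\ker p_k$ with $\|z_k\|=4\delta_k$. Define
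$$\varphi_k(x)=\big(\delta_k-\|x-z_k\|-|p_k(x)|\big)_+,\qquad f=\sup_k\varphi_k .$$
Then $0\le f\le1$. The supports of the $\varphi_k$ lie in the pairwise disjoint shells $3\delta_k\le\|x\|\le5\delta_k$.

Fix $z\in X$ and a unit vector $v$. On the line $z+\mathbb Rv$, the function $\varphi_k$ is $(1+|p_k(v)|)$-Lipschitz. If it does not vanish identically there, choose a point $x$ of the line with $\varphi_k(x)>0$. Then
$$|p_k(v)|\,\|x-z\|=|p_k(x-z)|\le\delta_k+|p_k(z)|.$$
For $z=0$, this gives $|p_k(v)|\le\frac13$. For $z\ne0$ and $5\delta_k\le\|z\|/2$, it gives
$$|p_k(v)|\le\frac{2\big(1+\sup_j|p_j(z)|\big)}{\|z\|}.$$
For the finitely many remaining indices we use $|p_k(v)|\le\|p_k\|$.

Thus there is $\varepsilon_z$ such that $f$ is $\varepsilon_z$-Lipschitz on every line through $z$. For $|\alpha|>\varepsilon_z$, the function $t\mapsto f(z+tv)-\alpha t$ is monotone, hence quasiconvex. So $f$ is radial upper convex.

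On the other hand, for each unit vector $v$ and all small $t$,
$$f(z_k+tv)=\delta_k-|t|\,(1+|p_k(v)|).$$
The Lipschitz constant of $f$ on any neighbourhood of $z_k$ is therefore at least $1+\|p_k\|$. Since $z_k\to0$, the function $f$ is not Lipschitz near $0$. □

Theorem 15 and Example 16 give the following characterization.

**Corollary 17.** *A normed space $X$ is barrelled if and only if every radial upper convex function on $X$ which is bounded above on some nonempty open set is locally Lipschitz on the interior of its domain.*
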